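\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\title{Self-consistency and order preservation on restricted domains of balanced tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No scoring method is both self-consistent and order preserving on the set of all generalized tournaments. We ask how much the schedules may differ before this conflict appears. Consider a set of schedules, closed under addition, in each of which all players have the same number of matches. Results are cardinal and unrestricted. Two schedules are of the same \emph{type} if, for any two players and any group of other players, they agree on which of the two, if either, meets the group more often. If all schedules in the set are of one type, both axioms are met by a generalized row sum computed with a fixed reference schedule. For continuous methods, the converse is proved in two cases: when the set is closed under adding a round robin, and when the method is symmetric and the schedules satisfy a condition weaker than 3-connectivity. In the first case, we also find all rankings given by continuous, self-consistent and strongly order preserving methods. Round robins are shown to form a maximal domain without any auxiliary axiom.

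\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 91A80, 91B14
\end{abstract}

\section{Introduction}

Many competitions consist of several parts that follow different schedules. A league divided into conferences may change how often the rivals meet, and a Swiss-system tournament pairs its players anew in every round. Two requirements suggest themselves for the ranking in such a competition. \emph{Self-consistency} \citep{CS97} gives credit for better results and for stronger opponents, where strength is read from the ranking itself. \emph{Order preservation} \citep{GHL14} says that an order of two players on which both parts of the season agree is also their order over the whole season.

\citet[Theorem~4.1]{Csato19b} has shown, by adding two tournaments of four players, that no scoring method has both properties. He proposes to look for positive results on restricted domains, a possibility also noted in the survey of \citet[Section~7.2]{DCG25}. The positive results known to us keep the schedule essentially fixed. The row sum meets both axioms on round robins. The least squares method and the generalized row sum of \citet{Chebotarev94} are self-consistent \citep{CS98}, and they preserve the order when the two parts have the \emph{same} schedule, provided that the parameter of the latter is scaled properly \citep[Propositions~7 and 9]{Csato15}. Related restrictions have been studied for other purposes: \citet{Csato19a} uses them to reconcile self-consistency with independence of irrelevant matches, and \citet{Szczecinski26} to make points agree with estimated skills. Both rely on players who meet outside opponents exactly equally often.

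Our question is the following: \emph{what must the schedules of the two parts have in common?} One might expect that they have to be proportional, but the answer is ordinal. Take two players and a group of other players, and record which of the two has more matches against the group, or that the numbers are equal. The list of these records will be called the type of the schedule.

We consider domains of schedules that are closed under addition. As in the definition of order preservation, all players have the same number of matches in a given schedule. The findings are as follows.
\begin{itemize}
\item A single neutral and continuous method is self-consistent on all such schedules, and preserves the order whenever the two schedules are of the same type (Theorem~\ref{ThPos}).
\item On a domain that contains a round robin, the two axioms are compatible only if it contains nothing but round robins (Theorem~\ref{ThRR}). This strengthens the theorem of \citet{Csato19b} without any further axiom.
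\item On a domain of robust (for instance, 3-connected) schedules, a symmetric and continuous method can meet the two axioms if and only if all schedules are of one type (Theorem~\ref{ThMain}). Neither symmetry nor continuity can be omitted (Remark~\ref{RemInd}).
\item If the domain is closed under adding a round robin, the same criterion holds for continuous methods without symmetry or robustness. With strong order preservation, all resulting rankings are described explicitly (Theorem~\ref{ThChar}).
\end{itemize}

Some of the tools are classical. Deriving linear scores from an axiom on the union of data sets goes back to \citet{Smith73} and \citet{Young75}, and the step from pairwise linear comparisons to a common scale follows an idea of \citet{GS03}. Adding a tournament in which all results cancel is a device of \citet{Young74}, also used by \citet{Csato19b}.

Section~\ref{Sec2} fixes the model. Section~\ref{Sec3} introduces types and proves the possibility result. The converse statements are derived in Section~\ref{Sec4}, and Section~\ref{Sec5} discusses their meaning and limits.

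\section{Ranking problems, schedules and axioms} \label{Sec2}

\subsection{The setting}

The model is that of \citet{Csato19b}. There are $n \geq 4$ players $X_1, \dots, X_n$, identified with their indices in $N = \{1, \dots, n\}$. A \emph{ranking problem} $(R,M)$ consists of a symmetric \emph{matches matrix} $M$, with nonnegative integer entries and zero diagonal, and a real skew-symmetric \emph{results matrix} $R$ such that $|r_{ij}| \leq m_{ij}$. In this case $R$ is said to be \emph{feasible} for $M$. The result of a single match lies in $[-1,1]$, and $0$ is a draw. Ranking problems are added entrywise. A \emph{round} is a ranking problem with $m_{ij} \leq 1$ for all $i,j$.

Let $\e$ be the vector of ones, $\e_S$ the indicator vector of $S \subseteq N$, and $O$ the zero matrix. Write $N_{ij} = N \setminus \{i,j\}$ and $H = \{ x \in \mathbb{R}^n : \e^\top x = 0 \}$. The \emph{row sum} of a ranking problem is $s = R\e \in H$.

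A \emph{schedule} is a matches matrix $M \neq O$ that is balanced, that is, $M\e = d\e$ for some $d$, called its \emph{length}. Its graph joins $i$ and $j$ if $m_{ij} > 0$. The \emph{round robins} are the positive integer multiples of $K = \e\e^\top - I$.

\begin{definition}
\emph{Domain}: A domain $\D$ is a nonempty set of schedules that is closed under addition. A \emph{scoring method} on $\D$ assigns a vector $f(R,M) \in \mathbb{R}^n$ to every ranking problem with $M \in \D$.
\end{definition}

Players are ranked by their scores. The ranking is \emph{flat} if all of them are tied.

\subsection{The axioms}

\begin{definition} \label{DefDom}
\emph{Domination}: Let $f$ be a scoring method and $i \neq j$. Player $X_i$ dominates $X_j$ in $(R,M)$ if this problem is a sum of any number of rounds $(R^{(p)},M^{(p)})$, and for each $p$ there is a bijection $h$ from the opponents of $X_i$ to the opponents of $X_j$ in round $p$ such that
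\[
r^{(p)}_{ik} \geq r^{(p)}_{j h(k)} \quad \text{and} \quad f_k(R,M) \geq f_{h(k)}(R,M)
\]
for every opponent $k$ of $X_i$ in that round. The domination is \emph{strict} if at least one of these inequalities is strict.
\end{definition}

\begin{axiom}
\emph{Self-consistency} ($SC$): If $X_i$ dominates $X_j$ in $(R,M)$, then $f_i(R,M) \geq f_j(R,M)$, with strict inequality if the domination is strict.
\end{axiom}

This is Axiom~3.3 of \citet{Csato19b}, applied to a scoring method.

\begin{axiom}
\emph{Order preservation} ($OP$): Let $M,M' \in \D$ have the same length. If $f_i \geq f_j$ in both $(R,M)$ and $(R',M')$, then $f_i \geq f_j$ in their sum, with strict inequality if one of the two premises is strict. \emph{Strong order preservation} ($SOP$) demands the same for all $M,M' \in \D$.
\end{axiom}

\begin{axiom}
\emph{Symmetry} ($SYM$): The ranking in $(O,M)$ is flat for all $M \in \D$.
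\end{axiom}

\begin{axiom}
\emph{Continuity} ($CON$): The map $R \mapsto f(R,M)$ is continuous for all $M \in \D$.
\end{axiom}

A method is \emph{neutral} if relabelling the players permutes their scores accordingly. The following consequence of $OP$ will be used often: adding a problem with a flat ranking to another problem of the same length does not change the ranking of the latter. Under $SOP$, the lengths may differ.

\begin{notation}
Domination of $X_j$ by $X_i$ will always be established with three kinds of rounds. Here $k,\ell \in N_{ij}$, and $k = \ell$ is allowed.
\begin{itemize}
\item A \emph{parallel round} $(k,\ell)$ consists of the matches $ik$ and $j\ell$, with $h(k) = \ell$. It fits Definition~\ref{DefDom} if $f_k \geq f_\ell$ and the result of $X_i$ is at least that of $X_j$.
\item A \emph{direct round} consists of the match $ij$, with $h(j) = i$. It fits if $f_j \geq f_i$ and the result of $X_i$ is nonnegative.
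\item A \emph{chain round} $(k,\ell)$ of value $\rho$ consists of the matches $ik$, $ij$ and $j\ell$, with results $r_{ik} = -\rho$ and $r_{ij} = r_{j\ell} = \rho$. Here $h(k) = i$ and $h(j) = \ell$. It fits if $f_k \geq f_i$ and $f_j \geq f_\ell$.
\end{itemize}
Each match that involves neither $X_i$ nor $X_j$ is put in a round of its own, with an equal share of the total result of its pair. These rounds impose no condition and will not be mentioned again.
\end{notation}

\section{A possibility result} \label{Sec3}

\subsection{The type of a schedule}

A \emph{weight matrix} is a real symmetric matrix $W$ with zero diagonal and equal row sums. Every schedule is a weight matrix. For $i \neq j$ and $S \subseteq N_{ij}$, let
\[
\delta^W_{ij}(S) = \sum_{k \in S} (w_{ik} - w_{jk}) \qquad \text{and} \qquad \Delta^W_{ij} = \frac{1}{2} \sum_{k \in N_{ij}} |w_{ik} - w_{jk}|.
\]
Since $\delta^W_{ij}(N_{ij}) = 0$, the maximum of $\delta^W_{ij}$ is $\Delta^W_{ij}$ and its minimum is $-\Delta^W_{ij}$.

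\begin{definition}
\emph{Type}: Weight matrices $W$ and $W'$ are of the same type if
\[
\sgn \delta^W_{ij}(S) = \sgn \delta^{W'}_{ij}(S) \quad \text{for all } i \neq j \text{ and } S \subseteq N_{ij}.
\]
A type is an equivalence class of schedules under this relation.
\end{definition}

As $\delta^W$ is linear in $W$ and $\delta^K = 0$, every type is a domain, and it is closed under adding $K$. The round robins form one type, because $\delta^W = 0$ holds exactly if all off-diagonal entries of $W$ are equal.

\begin{example} \label{Ex4}
For $n = 4$, a schedule is a triple $(a,b,c)$, where $a = m_{12} = m_{34}$, $b = m_{13} = m_{24}$ and $c = m_{14} = m_{23}$. The values of $\delta$ on singletons are the differences of these three numbers. Hence there are $13$ types, one for each weak order of $a$, $b$ and $c$. The counterexample of \citet{Csato19b} adds $(1,0,1)$ and $(0,1,1)$, which are of different types.
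\end{example}

Types are thus much larger than sets of proportional schedules: finitely many of them cover all schedules. Their number can be estimated in the way that is customary for threshold functions \citep{Muroga71}.

\begin{proposition}
The number $\tau_n$ of types satisfies
\[
n^3/3 - O(n^2) \leq \log_2 \tau_n \leq n^3/2 + O(n^2 \log n).
\]
\end{proposition}

\begin{proof}
By induction on $q$, a family of $q$ linear forms in $D$ variables has at most $\sum_{t \leq D} \binom{q}{t} 2^t \leq (2q+1)^D$ sign patterns. Here $q \leq n^2 2^n$ and $D \leq n^2/2$, which gives the upper bound.

Let $p = n-4$. Arbitrary rational numbers $w_{ik}$, $i < k \leq p$, extend to a rational weight matrix with zero row sums and zero $n$th row. Indeed, the first $p$ row sums can be corrected in column $n-1$, and the next three by the entries among the players $n-3$, $n-2$ and $n-1$. Adding a multiple of $K$ and clearing denominators gives a schedule of the same type. This type records the sign of $\delta^W_{in}(S) = \sum_{k \in S} w_{ik}$ for $i \leq p$ and $S \subseteq \{1, \dots, p\} \setminus \{i\}$.

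Choose the numbers $w_{ik}$ row by row, from left to right, avoiding at each step the finitely many values that would make two subset sums in a row equal. When $w_{ik}$ is chosen, row $i$ has $k-2$ earlier off-diagonal entries. The negatives of their subset sums cut the line into more than $2^{k-2}$ open intervals, and different intervals lead to different types. So $\log_2 \tau_n \geq \sum_{k=1}^p (k-1)(k-2) = p(p-1)(p-2)/3$.
\end{proof}

\subsection{Scoring with a reference schedule}

The generalized row sum ranks the players by the solution of $(\gamma I + L)x = s$, where $L = dI - M$ and $\gamma > 0$ is a parameter. For a connected schedule, $\gamma = 0$ gives least squares. These methods may violate $OP$ even within a type.

\begin{example}
In the notation of Example~\ref{Ex4}, $u = (1,-1,1,-1)^\top$ and $v = (1,-1,-1,1)^\top$ are eigenvectors of $L$, with eigenvalues $2(a+c)$ and $2(a+b)$. Fix $\gamma \geq 0$. On the schedule $(3,2,1)$, take results whose row sum is a small positive multiple of $(\gamma+8)u - (\gamma+10)v$. Then $x_1 = x_2$. Now add the schedule $(4,2,0)$, which has the same type and length, with all matches drawn. In the sum, $x_1 - x_2$ has the sign of
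\[
\frac{\gamma+8}{\gamma+16} - \frac{\gamma+10}{\gamma+22} > 0.
\]
\end{example}

The remedy is to replace the schedule actually played by a fixed matrix of the same type.

\begin{definition}
\emph{Nearly uniform matrix}: A weight matrix $W$ is nearly uniform if $w_{ij} > \Delta^W_{ij}$ for all $i \neq j$.
\end{definition}

Sums and positive multiples of nearly uniform matrices are nearly uniform. If $E$ is nearly uniform, for example $E = K$, then so is $W + aE$ for any weight matrix $W$ and all large $a$.

Fix $x \in \mathbb{R}^n$ and $i \neq j$ with $x_i \leq x_j$. Let $U_t = \{k : x_k > t\}$ and $g^W(t) = \sum_{k \in U_t} (w_{ik} - w_{jk})$. As the rows of a weight matrix have equal sums,
\begin{equation} \label{EqInt}
(Wx)_i - (Wx)_j = \int_{-\infty}^{\infty} g^W(t)\, dt,
\end{equation}
where
\begin{equation} \label{EqG}
g^W(t) =
\begin{cases}
\delta^W_{ij}(U_t \cap N_{ij}) + w_{ij} & \text{if } x_i \leq t < x_j, \\
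\delta^W_{ij}(U_t \cap N_{ij}) & \text{otherwise.}
\end{cases}
\end{equation}
Let $W$ be nearly uniform. Then the first line of \eqref{EqG} is positive. If $x$ is not constant, choose $x_i$ minimal and $x_j$ maximal. The second line vanishes, so $Wx \neq 0$. Therefore $W$ maps $H$ bijectively onto itself.

\begin{definition}
\emph{Reference method}: Let $W$ be nearly uniform. The reference method $f^W$ assigns to $(R,M)$ the unique $x \in H$ such that $Wx = -R\e$.
\end{definition}

For an interpretation, let $M_0$ be a schedule of length $d_0$, let $\gamma > 0$, and put $W = M_0 + (d_0 + \gamma)K$. This matrix is nearly uniform since $\Delta^W_{ij} \leq d_0$. As $Kx = -x$ on $H$, the defining equation becomes $(\gamma I + d_0 I - M_0)x = s$. Thus $f^W$ is the generalized row sum computed from the actual points and the reference schedule $M_0$.

\begin{proposition} \label{PropRef}
If $W$ is nearly uniform, then $f^W$ satisfies $SC$, $SOP$, $SYM$ and $CON$ on every domain whose schedules are of the same type as $W$.
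\end{proposition}

\begin{proof}
The scores are linear in $R$ and independent of $M$, which gives $SOP$, $SYM$ and $CON$.

Let $x = f^W(R,M)$, and suppose that $X_i$ dominates $X_j$ while $x_i \leq x_j$. We have to show that $x_i = x_j$ and that the domination is not strict. Summing the inequalities between results gives $s_i \geq s_j$. The inequalities between scores give $g^M(t) \geq 0$ for all $t$, because $h(k) \in U_t$ implies $k \in U_t$.

By \eqref{EqG}, $g^W$ is positive on $[x_i,x_j)$ and has the sign of $g^M$ elsewhere. Hence
\[
0 \geq s_j - s_i = (Wx)_i - (Wx)_j = \int g^W(t)\, dt \geq 0.
\]
So $s_i = s_j$, and no inequality between results is strict. Moreover, $g^W = 0$ almost everywhere, so $x_i = x_j$ and $g^M = 0$ almost everywhere. Finally, the differences $x_k - x_{h(k)}$ sum over all rounds to $(Mx)_i - (Mx)_j = \int g^M = 0$. Thus no inequality between scores is strict either.
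\end{proof}

\begin{theorem} \label{ThPos}
On the domain of all (balanced) schedules, there exists a neutral scoring method that satisfies $SC$, $SYM$ and $CON$, and whose restriction to each type satisfies $SOP$.
\end{theorem}

\begin{proof}
For each type, let $M_0$ be the sum of its finitely many schedules of minimal length, and let $d_0$ be the length of $M_0$. Use $f^W$ with $W = M_0 + (d_0+1)K$ on this type, and apply Proposition~\ref{PropRef}. The construction commutes with relabelling the players.
\end{proof}

\section{The limits of possibility} \label{Sec4}

\subsection{Domains that contain a round robin}

Self-consistency does not imply symmetry in general \citep[Remark~4.2]{Csato19b}. However, it does so on nearly uniform schedules.

\begin{lemma} \label{LemTop}
Let $f$ satisfy $SC$, let $M \in \D$ be nearly uniform, and let $i,j,k$ be distinct. Suppose that $1 \geq r_{ik} \geq r_{jk} \geq -1$ and that all other entries in rows $i$ and $j$ of $R$ are zero. If $X_i$ has the lowest and $X_j$ has the highest score in $(R,M)$, then the ranking is flat. In particular, the ranking in $(O,M)$ is flat.
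\end{lemma}

\begin{proof}
For each $\ell \in N_{ij}$, form $\min\{m_{i\ell}, m_{j\ell}\} \geq 1$ parallel rounds $(\ell,\ell)$. Put the results $r_{ik}$ and $r_{jk}$ in one of the rounds $(k,k)$, and let all other matches of the two players be draws. Each of them has $\Delta^M_{ij} < m_{ij}$ matches left against $N_{ij}$. Place these in chain rounds of value $0$, and the remaining matches $ij$ in direct rounds. All rounds fit because $X_i$ is lowest and $X_j$ is highest. So $f_i \geq f_j$.
\end{proof}

\begin{theorem} \label{ThRR}
Let $\D$ be a domain containing a round robin. There exists a scoring method satisfying $SC$ and $OP$ on $\D$ if and only if every schedule in $\D$ is a round robin.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{PropRef} with $W = K$. For necessity, suppose that $f$ meets both axioms and that $\D$ contains another schedule. By adding round robins and taking multiples, we find $cK, M \in \D$ of equal length, where $M$ is nearly uniform but not a round robin. Choose distinct $i,j,k$ with $m_{ik} > m_{jk}$. Let $r_{k\ell} = 1 = -r_{\ell k}$ for all $\ell \neq k$, and let the other entries of $R$ be zero.

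\begin{enumerate}[label=\emph{\Roman*}.]
\item Consider $(R,cK)$, and compare players by direct rounds and by parallel rounds against identical opponents. If $\ell,\ell' \neq k$ and $f_\ell \leq f_{\ell'}$, then $X_\ell$ dominates $X_{\ell'}$, so they are tied. If $f_k \leq f_\ell$, then $X_k$ strictly dominates $X_\ell$, which is impossible. Hence $X_k$ is first and all other players are tied.

\item The ranking in $(O,M)$ is flat by Lemma~\ref{LemTop}. By $OP$, the ranking in $(R,cK+M)$ is the one found in step~\emph{I}.

\item In this problem, pair every match $jk$ with a match $ik$ in a parallel round, putting the two losses together. Pair the remaining matches of $X_i$ and $X_j$ against $N_{ij}$ in drawn parallel rounds, and put the matches $ij$ in drawn direct rounds. Since $m_{ik} > m_{jk}$, in some round $X_i$ meets $X_k$ while $X_j$ meets a weaker player. So $X_i$ strictly dominates $X_j$, although they are tied. \qedhere
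\end{enumerate}
\end{proof}

The sum of all relabellings of a schedule is a round robin, which yields the following.

\begin{corollary}
If $SC$ and $OP$ are compatible on a domain that is invariant under relabelling the players, then the domain consists of round robins.
\end{corollary}

\subsection{Implications of the axioms for a single schedule} \label{Sec42}

In this part, $f$ satisfies $SC$, $OP$, $SYM$ and $CON$ on $\D$, and $M \in \D$ is fixed. Our aim is to recover the type of $M$ from the way in which $f$ turns row sums into rankings.

Let $V_M$ be the vector space of skew-symmetric matrices $R$ such that $r_{ij} = 0$ whenever $m_{ij} = 0$. Each $R \in V_M$ is feasible for $2^\nu M$ if $\nu$ is large. The ranking in $(R,2^\nu M)$ does not depend on $\nu$, as can be seen by adding $(O,2^\nu M)$. It will be called the \emph{$M$-ranking} of $R$.

\begin{lemma} \label{LemLin}
For all $i \neq j$, there is a linear function $\lambda_{ij}$ on $V_M$ such that $X_i$ is above, tied with, or below $X_j$ in the $M$-ranking of $R$ according as $\lambda_{ij}(R)$ is positive, zero, or negative.
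\end{lemma}

\begin{proof}
Let $\sigma(R)$ be the sign of $f_i - f_j$ in $(R,2^\nu M)$, and let $\mathcal{C} = \{R \in V_M : \sigma(R) \geq 0\}$. By $OP$, the set $\mathcal{C}$ is closed under addition, and $\sigma(qR) = \sigma(R)$ for positive integers $q$, hence for positive rationals. Since $\sigma(O) = 0$, $OP$ also gives $\sigma(-R) = -\sigma(R)$. A convergent sequence in $V_M$ is feasible for a single $2^\nu M$, so $\mathcal{C}$ is closed by $CON$. Thus $\mathcal{C}$ is a closed convex cone with $\mathcal{C} \cup (-\mathcal{C}) = V_M$.

If $\mathcal{C} = V_M$, take $\lambda_{ij} = 0$. Otherwise, some linear function $\lambda_{ij} \neq 0$ is nonnegative on $\mathcal{C}$. If $\lambda_{ij}(R) > 0$, then $-R \notin \mathcal{C}$, so $R \in \mathcal{C}$. By closedness, $\mathcal{C} = \{\lambda_{ij} \geq 0\}$. In both cases $\sigma = \sgn \lambda_{ij}$ because $\sigma$ is odd.
\end{proof}

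\begin{lemma} \label{LemTwo}
Let $i \neq j$ and $S \subseteq N_{ij}$, possibly empty. Suppose that the $M$-ranking of $R \in V_M$ is the ranking by the coordinates of $\e_S$. Put $\alpha = \sum_{k \in S} (r_{ik} - r_{jk})$ and $\beta = s_i - s_j - \alpha$.
\begin{enumerate}[label=(\alph*)]
\item If $\delta^M_{ij}(S) > 0$, then $s_i < s_j$.
\item If $\delta^M_{ij}(S) = 0$ and $\alpha\beta \geq 0$, then $s_i = s_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. In case (a), $s_i \geq s_j$. In case (b), we may exchange $i$ and $j$ to get $s_i > s_j$, and then $\alpha,\beta \geq 0$. Let $\mu \geq n^2$ be a power of two. We split the matches of $\mu M$ and the results $R$ into rounds, ignoring the bounds on single results until the last step.

\begin{enumerate}[label=\emph{\Roman*}.]
\item \emph{An auxiliary graph.} Let $T = N_{ij} \setminus S$, so that $\delta^M_{ij}(T) = -\delta^M_{ij}(S)$. Let $P$ and $Q$ be the sets of opponents of $X_i$ and $X_j$ in $N_{ij}$. Define a bipartite graph $\Gamma$ on disjoint copies of $P$ and $Q$.

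In case (a), join $k \in P$ to $\ell \in Q$ if $k \in S$ or $\ell \in T$. Both $P \cap S$ and $Q \cap T$ are nonempty, so $\Gamma$ is connected, and it has an edge with $f_k > f_\ell$.

In case (b), join them if both are in $S$ or both are in $T$. The two players have equally many matches against $S$, and also against $T$. So each of $S$ and $T$ contributes either no vertex or one complete bipartite component with both sides nonempty.

In either case, $f_k \geq f_\ell$ on every edge.

\item \emph{The matches $ij$.} If $m_{ij} = 0$, there is nothing to do. Otherwise, put the whole result $r_{ij}$ in one match and all other matches $ij$ in drawn direct rounds. If $Q \cap T \neq \emptyset$, place this one match in a chain round $(k_0,\ell_0)$ of value $r_{ij}$, where $(k_0,\ell_0)$ is an edge of $\Gamma$ with $\ell_0 \in T$. It fits since $X_i$, $X_j$ and $X_{\ell_0}$ all have the lowest score. If $Q \cap T = \emptyset$, then we are in case (b) and $P \cap T = \emptyset$. Thus $2r_{ij} = \beta \geq 0$, and a direct round can be used.

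\item \emph{The other results.} Let $\bar r_{ik}$ for $k \in P$ and $\bar r_{j\ell}$ for $\ell \in Q$ be the results still to be allocated. They equal $r_{ik}$ and $r_{j\ell}$, except that after a chain round $\bar r_{ik_0} = r_{ik_0} + r_{ij}$ and $\bar r_{j\ell_0} = r_{j\ell_0} - r_{ij}$. The surplus $\sum_k \bar r_{ik} - \sum_\ell \bar r_{j\ell}$ of a component of $\Gamma$ is $s_i - s_j$ in case (a), and $\alpha$ or $\beta$ in case (b). So it is nonnegative.

If the vertices of a connected bipartite graph carry real numbers with equal totals on the two sides, then real numbers can be put on the edges that sum to the given number at each vertex: work inwards from the leaves of a spanning tree. Apply this to each component after withholding its surplus at one vertex of $P$, and then return the surplus to $X_i$ on an edge at that vertex. We obtain numbers $u_{k\ell} \geq v_{k\ell}$ on the edges with
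\[
\sum_\ell u_{k\ell} = \bar r_{ik} \quad \text{and} \quad \sum_k v_{k\ell} = \bar r_{j\ell}.
\]
For every edge, form one parallel round $(k,\ell)$ with results $u_{k\ell}$ and $v_{k\ell}$.

\item \emph{The unused matches.} The two players have used the same number of matches against $N_{ij}$, at most $(n-2)^2 + 1 \leq \mu$. So all matches required above exist in $\mu M$. Furthermore, $X_i$ has at least as many unused matches against $S$ as $X_j$. In case (a), the initial difference was at least $\mu$. In case (b), they have used equally many. Hence the unused matches can be paired in drawn parallel rounds $(k,\ell)$ with $k \in S$ or $\ell \in T$.
\end{enumerate}

Multiply all results by a small $\eta > 0$, so that they lie in $[-1,1]$. The ranking is unchanged by Lemma~\ref{LemLin}, and $X_i$ dominates $X_j$ in $(\eta R,\mu M)$. The domination is strict, because of an edge with $f_k > f_\ell$ in case (a), and because $s_i > s_j$ in case (b). But the two players are tied, which contradicts $SC$.
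\end{proof}

\begin{lemma} \label{LemB}
If $M$ is connected, there is an $n \times n$ matrix $B$ with kernel $\mathbb{R}\e$ and image $H$ such that, whenever $R \in V_M$ and $R\e = By$, the $M$-ranking of $R$ is the ranking by $y$.
\end{lemma}

\begin{proof}
The matrices with a flat $M$-ranking form the subspace $F = \bigcap_{k \geq 2} \ker \lambda_{1k}$, of codimension at most $n-1$. By Lemma~\ref{LemTwo}(b) with $S = \emptyset$, it is contained in the kernel of the map $R \mapsto R\e$. Since $M$ is connected, this map is onto $H$, so its kernel has codimension $n-1$ and equals $F$. Consequently, each $\lambda_{ij}$ can be regarded as a linear function on $H$, and only $s = 0$ gives a flat ranking.

List the players in some order, starting with $k$. The $n-1$ functions $\lambda_{ij}$ of consecutive players vanish together only at $0$, so they form a basis of the dual of $H$. Hence some $v_k \in H$ ranks $X_k$ first and ties all other players. For every $y \in \mathbb{R}^n$,
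\[
\lambda_{ij} \Big( \sum_k y_k v_k \Big) = \lambda_{ij}(v_i) y_i + \lambda_{ij}(v_j) y_j, \quad \text{where } \lambda_{ij}(v_i) > 0 > \lambda_{ij}(v_j).
\]
As $\dim H = n-1$, there is a nontrivial relation $\sum_k z_k v_k = 0$. By the displayed formula, all $z_k$ have the same nonzero sign. After rescaling the vectors $v_k$ by positive factors, we may assume that $\sum_k v_k = 0$. Then $\lambda_{ij}(v_j) = -\lambda_{ij}(v_i)$. The matrix $B$ with columns $v_k$ therefore satisfies $\sgn \lambda_{ij}(By) = \sgn(y_i - y_j)$. This shows that its kernel is $\mathbb{R}\e$, so its image is $H$.
\end{proof}

Some more connectivity will be used to recover the zeros of $\delta^M$.

\begin{definition}
\emph{Robust schedule}: A connected schedule is robust if its graph remains connected after deleting any one player, and also after deleting any two players who do not meet and have no common opponent.
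\end{definition}

All 3-connected schedules are robust, and so are all connected schedules of four players.

\begin{proposition} \label{PropSign}
Let $M$ be connected, let $B$ be any matrix as in Lemma~\ref{LemB}, and let $i \neq j$ and $S \subseteq N_{ij}$. If $\delta^M_{ij}(S) \neq 0$ or $M$ is robust, then
\begin{equation} \label{EqSign}
\sgn \delta^M_{ij}(S) = \sgn \left[ (B\e_S)_j - (B\e_S)_i \right].
\end{equation}
\end{proposition}

\begin{proof}
Choose $R \in V_M$ with $R\e = B\e_S$. If $\delta^M_{ij}(S) \neq 0$, apply Lemma~\ref{LemTwo}(a), exchanging $i$ and $j$ if necessary.

Now let $\delta^M_{ij}(S) = 0$ and let $M$ be robust. By Lemma~\ref{LemTwo}(b), it suffices to choose $R$ so that $\alpha\beta = 0$. Regard $\alpha$ as a linear function on $V_M$. If it is nonzero on some matrix with zero row sums, adding a multiple of that matrix to $R$ gives $\alpha = 0$.

Otherwise, $\alpha$ depends only on the row sums. To a path from $i$ to $j$ in the graph of $M$, associate the element of $V_M$ in which each player on the path has result $1$ against the next one, and all other pairs have result $0$. These matrices have the same row sums, so $\alpha$ takes a common value $\kappa$ on them. This value is $(\e_S)_k + (\e_S)_\ell$, where $k$ follows $i$ and $\ell$ precedes $j$ on the path. Since no single player disconnects the graph, every opponent of $X_i$ occurs as $k$ on some path, and every opponent of $X_j$ occurs as $\ell$.
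\begin{itemize}
\item If $\kappa = 0$, neither player has an opponent in $S$, so $\alpha = 0$.
\item If $\kappa = 2$, all their opponents are in $S$. In particular, $m_{ij} = 0$, and $\beta = 0$.
\item If $\kappa = 1$, there is no path of one or two edges. By robustness, the graph on $N_{ij}$ is connected, so any opponent of $X_i$ and any opponent of $X_j$ occur together as $k$ and $\ell$. Then one of the two players has all opponents in $S$ and the other has none. This contradicts $\delta^M_{ij}(S) = 0$. \qedhere
\end{itemize}
\end{proof}

\subsection{A classification of domains}

\begin{theorem} \label{ThMain}
For a domain $\D$ of robust schedules, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some scoring method satisfies $SC$, $OP$, $SYM$ and $CON$ on $\D$;
\item some scoring method satisfies $SC$, $SOP$, $SYM$ and $CON$ on $\D$;
\item all schedules in $\D$ are of the same type.
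\end{enumerate}
If the schedules are only assumed to be connected, (i) still excludes $\delta^M_{ij}(S) > 0 > \delta^{M'}_{ij}(S)$ for all $M,M' \in \D$, $i \neq j$ and $S \subseteq N_{ij}$.
\end{theorem}

\begin{proof}
Theorem~\ref{ThPos} shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i) and take $M,M' \in \D$. Passing to multiples changes neither their signs nor their graphs, so we may suppose that they have the same length. Adding $(O,2^\nu M')$ to $(R,2^\nu M)$ shows that the $M$-ranking of any $R \in V_M$ equals its $(M+M')$-ranking. The same holds for $M'$. Hence a matrix $B$ given by Lemma~\ref{LemB} for $M+M'$ also serves for $M$ and for $M'$. The right-hand side of \eqref{EqSign} is then common to the two schedules, and both assertions follow from Proposition~\ref{PropSign}.
\end{proof}

Without repeated matches, the criterion is as restrictive as it can be.

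\begin{corollary} \label{CorSimple}
If a domain contains two different robust schedules in each of which any two players meet at most once, then no scoring method satisfies $SC$, $OP$, $SYM$ and $CON$ on it.
\end{corollary}

\begin{proof}
Adding matches preserves robustness, so the two schedules $M$ and $M'$ generate a domain of robust schedules. If such a method existed, they would be of the same type. A difference $m_{ik} - m_{jk} \in \{-1,0,1\}$ is determined by its sign, so $\delta^{M-M'} = 0$. Thus $M - M' = \pm K$, which forces one of the two matrices to be $O$, a contradiction.
\end{proof}

\begin{example} \label{Ex5}
Let $n = 5$. Let $C$ be the schedule given by the cycle $1,2,4,5,3$, and $C'$ the one given by the cycle $1,2,3,4,5$. Let $\D$ consist of the schedules $aC + bC'$ with integers $a \geq 1$ and $0 \leq b \leq a/3$. All of them are robust. They are not all of one type, since $\delta_{23}(\{1\}) = b$.
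\end{example}

The next argument builds on Remark~4.2 of \citet{Csato19b}, where a strict ranking is self-consistent although all matches are drawn.

\begin{remark} \label{RemInd}
Neither $SYM$ nor $CON$ can be omitted from Theorem~\ref{ThMain}.
\end{remark}

\begin{proof}
Consider Example~\ref{Ex5}. In $C$, the numbers of matches of $X_1, \dots, X_5$ against $\{1, \dots, t\}$, for $t = 1,2,3,4$, are
\[
(0,1,2,2), \quad (1,1,1,2), \quad (1,1,1,1), \quad (0,1,1,1), \quad (0,0,1,2).
\]
Each vector exceeds every later one in some coordinate. This remains true throughout $\D$ because $a > 2b$. Hence, in the ranking $X_1 \succ \dots \succ X_5$, no player dominates a higher one, whatever the results. Taking complements shows the same for the reverse ranking.

So $f_i = -i$ satisfies $SC$, $SOP$ and $CON$. Next, let $\theta(R)$ be the sign of the first nonzero entry of $R$ in a fixed listing of the entries above the diagonal, and let $\theta(O) = 0$. The method $f_i = -i\,\theta(R)$ satisfies $SOP$ and $SYM$. It meets $SC$ for $R \neq O$ by the previous paragraph. For $R = O$, all scores and row sums are equal, so no domination is strict.
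\end{proof}

\subsection{A characterization of the reference methods}

Symmetry and robustness become superfluous if every schedule of the domain may be extended by a round robin. The round robin itself need not belong to the domain.

\begin{theorem} \label{ThChar}
Let $\D$ be a domain such that $M + K \in \D$ for all $M \in \D$.
\begin{enumerate}[label=(\alph*)]
\item Some scoring method satisfies $SC$, $OP$ and $CON$ on $\D$ if and only if all schedules in $\D$ are of the same type. Hence the maximal domains of this kind that admit such a method are exactly the types.
\item The methods satisfying $SC$, $SOP$ and $CON$ on $\D$ give exactly the same ranking rules as the reference methods $f^W$, where $W$ is nearly uniform and of the same type as every schedule in $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Sufficiency follows from Theorem~\ref{ThPos}. For necessity, note that the nearly uniform schedules in $\D$ form a domain, which meets every type that $\D$ meets. Their graphs are complete, so they are robust, and $SYM$ holds on them by Lemma~\ref{LemTop}. Apply Theorem~\ref{ThMain}.

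(b) These reference methods satisfy the axioms by Proposition~\ref{PropRef}. Conversely, let $f$ satisfy them, and fix a nearly uniform $E \in \D$.

\begin{enumerate}[label=\emph{\Roman*}.]
\item Let $M \in \D$. For a large integer $a$, the rankings in $(O,aE)$ and $(O,M+aE)$ are flat by Lemma~\ref{LemTop}. By $SOP$, so is the ranking in $(O,M)$. Thus $SYM$ holds, and Section~\ref{Sec42} applies. Let $B$ be given by Lemma~\ref{LemB} for $E$. If $\nu$ is large, then $(R,M)$, $(R,M+2^\nu E)$ and $(R,2^\nu E)$ have the same ranking by $SOP$ and $SYM$. So, throughout $\D$, the method $f$ ranks by any $y$ with $By = R\e$.

\item Equation~\eqref{EqSign} for $E$ and $S = N_{ij}$, together with $B\e = 0$, gives $b_{ii} + b_{ij} = b_{jj} + b_{ji}$. All row and column sums of $B$ are zero, so summing over $j$ yields $n b_{ii} = \operatorname{tr} B$. Hence the diagonal entries have a common value $b$, and $B$ is symmetric.

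Therefore $W = b\,\e\e^\top - B$ is a weight matrix, and $Wx = -Bx$ on $H$. Moreover, $\delta^W_{ij}(S) = (B\e_S)_j - (B\e_S)_i$. By \eqref{EqSign} and part (a), $W$ is of the same type as every schedule in $\D$.

\item It remains to show that $W$ is nearly uniform. Fix $i \neq j$, choose $S \subseteq N_{ij}$ with $\delta^W_{ij}(S) = -\Delta^W_{ij}$, and let $s = \eta B\e_{S \cup \{j\}}$ for a small $\eta > 0$. Then
\[
s_j - s_i = \eta \left( w_{ij} - \Delta^W_{ij} \right).
\]
Take $k \in N_{ij}$. Put $r_{\ell k} = s_\ell = -r_{k\ell}$ for $\ell \neq k$, and let all other entries of $R$ be zero, so that $R\e = s$. The ranking in $(R,E)$ is not flat, $X_j$ has the highest score and $X_i$ the lowest. Lemma~\ref{LemTop} thus rules out $r_{ik} \geq r_{jk}$. Hence $s_i < s_j$, that is, $w_{ij} > \Delta^W_{ij}$. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusions} \label{Sec5}

The conflict between self-consistency and order preservation has been traced to one feature of the schedules: they disagree on which of two players meets some group of opponents more often. Without such a disagreement, the axioms are compatible (Theorem~\ref{ThPos}). With it, they are incompatible if the domain contains a round robin (Theorem~\ref{ThRR}). They are also incompatible for symmetric and continuous methods on robust schedules (Theorem~\ref{ThMain}), and for continuous methods on domains closed under adding a round robin (Theorem~\ref{ThChar}).

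For an organizer, this means that the frequencies of the pairings may change from one part of the competition to the next, as long as the type is kept. Strength of schedule should then be computed from a reference schedule announced in advance. The price is that the ranking reacts to the schedule only through its type, and Theorem~\ref{ThChar}(b) shows that this cannot be avoided under its assumptions. If opponents meet at most once in each part, keeping the type means repeating the same schedule, as the proof of Corollary~\ref{CorSimple} shows.

Several cases are not settled here. For general domains of connected schedules, we have the sufficient condition and only a weaker necessary one. Unbalanced schedules have not been considered. Finally, the necessity parts of Theorems~\ref{ThMain} and \ref{ThChar} use results measured on a continuous scale, and it would be interesting to know the maximal domains when a match can end only in a win, a draw or a loss.

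\end{document}
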